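# A (2+ε)-Approximation for the Metric Steiner Network Problem with a Fixed Number of Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Survivable Network Design problem (SND), or Steiner Network problem, with $k$ linear budgets and a weighted degree bound at every vertex. Each edge may be selected only once. We show that, for metric instances, any fixed number of budgets can be handled with essentially the factor 2 that Jain obtained for a single cost function. For fixed $k$ and $\varepsilon>0$, our deterministic polynomial time algorithm takes a feasible metric instance and returns a network that meets all connectivity requirements and exceeds every budget by a factor of at most $2+\varepsilon$. Every weighted degree is at most $2+\varepsilon$ times its bound, plus the load of a constant number of edges. Earlier guarantees for general requirements grow linearly with $k$.

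The same result holds for arbitrary graphs and lengths when the requirements are bounded by a constant. For arbitrary graphs and requirements it holds with a $1-\varepsilon$ fraction of each requirement. Finally, if $k$ is part of the input, then no constant factor is possible unless $\mathbf P=\mathbf{NP}$, even for metric spanning trees.

## 1 Introduction

A network that has to survive link failures is rarely judged by one number. Its links cost money, consume energy and need maintenance, and the parties that share it may price the same link differently. This raises a basic question: *is it harder to design a survivable network for several measures at once than for one?*

The input of SND is an undirected multigraph $G=(V,E)$ with an integer requirement $r(s,t)\ge0$ for each pair of vertices. An edge set $F$ *meets* $r$ if $\lambda_F(s,t)\ge r(s,t)$ for all pairs, where $\lambda_F(s,t)$ is the maximum number of edge-disjoint $s$–$t$ paths in $F$. Let $\delta(S)$ be the set of edges leaving $S\subseteq V$, let $d_F(S)=|F\cap\delta(S)|$, and let $F[S]$ be the set of edges of $F$ inside $S$. Let $f(S)$ be the largest requirement of a pair separated by $S$. By Menger's theorem, $F$ meets $r$ exactly when $d_F\ge f$.

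**Definition 1.** An instance of *$k$-budgeted SND* has, in addition, lengths $\ell_1,\dots,\ell_k:E\to\mathbb Q_{\ge0}$, budgets $L_1,\dots,L_k>0$, a load $a(e,v)\ge0$ for each edge $e$ and each endpoint $v$, and degree bounds $\beta_v\in[0,\infty]$. It is *feasible* if some $F\subseteq E$ meets $r$ and satisfies
$$\ell_j(F)\le L_j\quad(j\le k),\qquad a(F,v):=\sum_{e\in F\cap\delta(v)}a(e,v)\le\beta_v\quad(v\in V).$$
It is *metric* if $G$ is a simple complete graph and every $\ell_j$ satisfies the triangle inequality. Zero lengths are allowed, and the loads are arbitrary. We write $\alpha_v=\max_e a(e,v)$.

For one cost function and no degree bounds, Jain [11] gave a 2-approximation. He proved that every extreme point of the cut relaxation has a coordinate of value at least $1/2$.

Budgets destroy this property. Join $s$ and $t$ by $k$ disjoint paths with $m$ edges each, and let $r(s,t)=1$. Let $\ell_j$ count the edges of the $j$-th path, with $L_j=m/k$. The only fractional solution has value $1/k$ everywhere, and every path exceeds some budget by a factor of $k$. This happens although each edge appears in one budget only and, for large $m$, is tiny compared with it.

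### 1.1 Generalizations of the SND problem

Krysta [13] obtained a $(3,3)$ bi-criteria algorithm for a cost function and one budget. Stamoulis [20], whose paper is our starting point, considered metric instances with many budgets and no duplication of edges. He states a $(\nu+2,\nu+2)$ guarantee when each edge appears in at most $\nu$ budgets, and derives a $(4,4)$ guarantee for weighted degree bounds. We do not use these results.

Laddha, Singh and Vempala [14] gave a $k$-approximation for $k$ cost functions and showed that the natural relaxation allows nothing better. Taziki and Vakilian [21] recently obtained $O(\log r\log k)$ for the special case of $r$-edge-connected spanning subgraphs. When edges contribute to all budgets, each of these factors grows with $k$.

For fixed $k$, approximation schemes are known for problems that are easy without budgets, such as paths and spanning trees [9, 18]. When $k$ is unbounded and the lengths are arbitrary, even these problems are hard to approximate [12]. Degree bounds in SND were treated by Lau, Naor, Salavatipour and Singh [15], and weighted degree bounds by Fukunaga and Nagamochi [6].

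### 1.2 Our Contribution

**Theorem 1.** *For every fixed $k$ and $\varepsilon>0$ there are a constant $C'$ and a deterministic polynomial time algorithm that, given a feasible metric instance of $k$-budgeted SND, returns a set $F\subseteq E$ that meets $r$ and satisfies*
$$\ell_j(F)\le(2+\varepsilon)L_j\quad(j\le k),\qquad a(F,v)\le(2+\varepsilon)\beta_v+C'\alpha_v\quad(v\in V).\tag{1}$$

**Theorem 2.** *For every fixed $k$, $\varepsilon>0$ and integer $R$ there are a constant $C'$ and a deterministic polynomial time algorithm that, given any feasible instance of $k$-budgeted SND, returns a set $F\subseteq E$ that satisfies (1) and*
$$\lambda_F(s,t)\ge\max\{\min\{r(s,t),R\},\ r(s,t)-C\}\quad\text{for all }s,t.$$
*Here $C$ depends only on $k$ and $\varepsilon$. In particular, $F$ meets $r$ if all requirements are at most $R$. For $R\ge C/\varepsilon$, we have $\lambda_F\ge(1-\varepsilon)r$ on every feasible instance.*

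Some restriction on $k$ is necessary, even under the triangle inequality.

**Theorem 3.** *If $k$ is part of the input, then for every constant $c$ it is $\mathbf{NP}$-hard to distinguish feasible metric instances from those in which every network meeting $r$ exceeds some budget by a factor of at least $c$. This holds for $r\equiv1$ and without degree bounds.*

The algorithm rests on a dichotomy. An extreme point without a large coordinate decomposes along cuts of constant size. We can therefore round it with factor $2+\varepsilon$, provided that a constant number of *virtual* edges, which need not exist in $G$, are given for free.

If the virtual edges can be replaced cheaply, we are done. If not, duality exposes a long and narrow part of the unknown solution. We isolate a piece of this part, guess how the rest of the solution interacts with it, and solve it for a single cost function. This can happen only a constant number of times.

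Several tools come from earlier work.

- The counting argument of Section 2 develops those of Jain [11] and of Nagarajan, Ravi and Singh [17].
- Guessing the edges of an optimum in cuts supplied by a dual solution is an idea of Traub, Vygen and Zenklusen [22] for Path TSP, building on Blum et al. [4].
- We use Blackwell's approachability argument [3], the contraction argument of Gomory and Hu [8], and cut tables as in mimicking networks [10].
- The merging of connectivity classes in Lemma 7 is in the spirit of Bateni, Hajiaghayi and Marx [2].

### 1.3 Applications

The following consequences hold for fixed $k$, on metric instances and on instances with bounded requirements.

**Cost minimization.** A cost function is one more budget, whose value we try in powers of $1+\varepsilon$. In the metric case it must also satisfy the triangle inequality. This gives a $(2+\varepsilon,2+\varepsilon)$ bi-criteria algorithm.

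**Fair and robust design.** Suppose that $k$ parties or scenarios price the links differently, and that we minimize the largest of the $k$ costs. Taking equal budgets improves the factor $k$ of [14] to $2+\varepsilon$.

## 2 Characterization of Extreme Point Solutions

We call a symmetric function $g:2^V\to\mathbb Z$ with $g(\emptyset)=0$ *weakly supermodular* if
$$g(S)+g(T)\le\max\{g(S\cap T)+g(S\cup T),\ g(S\setminus T)+g(T\setminus S)\}$$
for all $S,T$. The function $f-d_B$ has this property for every edge set $B$ [11]. For such a $g$ and a set $W\subseteq V$, consider the polytope of all $x\in[0,1]^E$ with
$$x(\delta(S))\ge g(S)\ \ (S\subseteq V),\quad \ell_j(x)\le L_j\ \ (j\le k),\quad \sum_{e\in\delta(v)}a(e,v)x_e\le\beta_v\ \ (v\in W).\tag{2}$$
Write $\chi_S$ for the characteristic vector of $\delta(S)$. The following is the standard uncrossing lemma.

**Lemma 1** ([11, 16]). *Let $x$ be an extreme point of (2) with $0<x_e<1$ for all $e$. There is a laminar family $\mathcal L$ of sets with $x(\delta(S))=g(S)\ge1$ whose vectors $\chi_S$ are linearly independent and span all tight cut constraints. In particular, $|E|\le|\mathcal L|+k+|W|$.*

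We view $\mathcal L\cup\{V\}$ as a tree with root $V$. A node *owns* the vertices that lie in it but in none of its children. Let $o(S)$ be the sum of the degrees of the vertices owned by $S$.

**Theorem 4.** *In Lemma 1, suppose that $E\neq\emptyset$, that $x_e<\tau\le1/2$ for all $e$, and that every vertex of $W$ has degree at least 7. Then:*

1. *$k\ge1$;*
2. *for every node $S$, the number of children plus $o(S)$ is at most $6k+4$;*
3. *$(1-2\tau)\,|\delta(S)|\le6k+2$ for every $S\in\mathcal L$.*

*Proof.* For $S\in\mathcal L$ let
$$c(S)=\sum_{e\in\delta(S)}(1-2x_e)=|\delta(S)|-2g(S).$$
This is a positive integer. Put $\bar c(S)=\min\{c(S),2\}$. Sums over $Y$ will range over the children of $S$.

**Claim 1.** $I(S):=o(S)+\sum_Yc(Y)-c(S)\ge2$.

*Proof of Claim.* Four kinds of edges contribute to $I(S)$. An edge contributes $2$ if it joins two owned vertices, $2-2x_e$ if it joins an owned vertex to a child, $2-4x_e$ if it joins two children, and $2x_e$ if it joins an owned vertex to $V\setminus S$. One of these kinds occurs, since otherwise $\chi_S=\sum_Y\chi_Y$. So $I(S)>0$. Moreover, $I(S)$ has the parity of $o(S)+\sum_Y|\delta(Y)|-|\delta(S)|$, which is even. $\square$

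**Claim 2.** $\mathrm{ex}(S):=o(S)+\sum_Y\bar c(Y)-\bar c(S)-2\ge0$.

*Proof of Claim.* If $c(Y)\le2$ for all children, this follows from Claim 1. Otherwise fix a child $Y_0$ with $\bar c(Y_0)=2$. It suffices to show that $o(S)+\sum_{Y\ne Y_0}\bar c(Y)\ge2$. This can fail in two ways.

- $Y_0$ is the only child and $o(S)\le1$. Then $\delta(S)$ and $\delta(Y_0)$ differ in at most one edge. By independence they differ in exactly one edge $e$. But then $x_e=|g(S)-g(Y_0)|$ is an integer.
- $o(S)=0$ and there is exactly one further child $Y_1$, with $c(Y_1)=1$. Then $I(S)=2\sum(1-2x_e)$, summed over the edges between $Y_0$ and $Y_1$. By Claim 1 these edges make up all of $\delta(Y_1)$. But then $\chi_{Y_0}=\chi_S+\chi_{Y_1}$.

Both cases are contradictory. $\square$

For the root put $\mathrm{ex}(V)=o(V)+\sum_Y\bar c(Y)$. This is positive because $E\ne\emptyset$. The terms $\bar c$ cancel when we sum over all nodes, so
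$$0<\sum_S\mathrm{ex}(S)=2|E|-2|\mathcal L|\le2k+2|W|.$$
A node that owns $m\ge1$ vertices of $W$ has $\mathrm{ex}\ge7m-4\ge3m$. Hence $3|W|\le2k+2|W|$, which gives $|W|\le2k$ and $0<\sum_S\mathrm{ex}(S)\le6k$. Statements 1 and 2 follow.

Finally, Claim 1 gives $c(S)-\bar c(S)\le\mathrm{ex}(S)+\sum_Y(c(Y)-\bar c(Y))$. Applying this throughout the subtree of $S$ yields $c(S)\le6k+2$, which implies statement 3. $\square$

*Iterative rounding with threshold $\tau$* repeatedly computes an extreme point $x$ of (2) and applies one of the following steps [11, 15].

- Delete an edge with $x_e=0$.
- Select an edge with $x_e\ge\tau$ and remove it from the program. Subtract $d_{\{e\}}$ from $g$, $\ell_j(e)x_e$ from each $L_j$, and $a(e,v)x_e$ from $\beta_v$ at both endpoints.
- Remove from $W$ a vertex with at most 6 remaining edges.

Each step keeps the program feasible. The procedure stops when no edges remain or Theorem 4 applies. For $k=0$, only the first outcome is possible. Taking $\tau=1/2$ and extreme points of minimum cost, we obtain the following.

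**Corollary 1.** *Let $k=0$, let $y$ satisfy (2), and suppose that the cut constraints can be separated in polynomial time. For any costs $c\ge0$ we can find, in polynomial time, a set $X$ with $d_X\ge g$, $c(X)\le2c(y)$ and $a(X,v)\le2\beta_v+6\alpha_v$ for $v\in W$.*

### 2.1 Rounding with Virtual Edges

From now on let $k\ge1$ and $\varepsilon\le1/9$, and scale the lengths so that all $L_j=1$. Put $\ell=(\ell_1,\dots,\ell_k)$, and call $w=\sum_j\ell_j$ the *weight*. Define
$$\kappa=\frac{\varepsilon}{32k^2},\qquad \zeta=\frac{\kappa^2\varepsilon^2}{100k}.$$
A *price* is a vector in $[\kappa,2]^k$ whose entries are multiples of $\kappa$. There is a constant number of prices. The next lemma lets us solve small subproblems one at a time, each for a single cost function.

**Lemma 2.** *Vectors $u_1,u_2,\ldots\in\mathbb R^k_{\ge0}$ arrive one by one, with $\|u_i\|_1\le\zeta$ and $\sum_i\|u_i\|_1\le2k$. In step $i$ we name a price $p$ and receive some $v_i\ge0$ with $p\cdot v_i\le2p\cdot u_i$. The prices can be chosen so that, at all times, every coordinate of $\sum_i(v_i-2u_i)$ is at most $\varepsilon$.*

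*Proof.* Let $z$ be the positive part of the current sum. Let $p^0=z/\|z\|_1$, or $p^0=0$ if $z=0$. Choose a price $p$ with $p-p^0\in[\kappa,2\kappa]^k$.

We have $\kappa\|v_i\|_1\le4\|u_i\|_1$, and hence $\|v_i-2u_i\|_2\le5\|u_i\|_1/\kappa$. We also have $p^0\cdot(v_i-2u_i)\le4\kappa\|u_i\|_1$. The new positive part has Euclidean norm at most $\|z+v_i-2u_i\|_2$.

Let $M$ be the largest value of $\|z\|_2$ over time. Then step $i$ increases $\|z\|_2^2$ by at most $(8\kappa kM+25\zeta/\kappa^2)\|u_i\|_1$. Summing gives $M^2\le\varepsilon M/2+\varepsilon^2/2$, so $M\le\varepsilon$. $\square$

Two sets $S,T$ *cross* if $S\cap T$, $S\setminus T$, $T\setminus S$ and $V\setminus(S\cup T)$ are all nonempty. A *virtual edge* is a new edge between any two vertices.

**Lemma 3.** *Let $J$ be a multigraph on $V$. Let $\mathcal S$ consist of $q$ pairwise non-crossing sets, each with $f(S)\ge1$ and $d_J(S)\le f(S)+K$. Suppose that $d_J(T)\ge f(T)$ whenever $T$ crosses no member of $\mathcal S$. Then $J$ can be made to meet $r$ by adding a number of virtual edges that is bounded in terms of $q$ and $K$.*

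*Proof.* We use induction on $q$. The case $q=0$ is trivial.

Pick $S\in\mathcal S$ and form two instances, by contracting $S$ and by contracting $V\setminus S$. Every other member of $\mathcal S$ is a cut of one of them, and the hypothesis holds in both. Add the virtual edges given by induction, replacing a contracted endpoint by any vertex it represents. Now all cuts that do not cross $S$ are satisfied, and $d(S)\le f(S)+K'$ for a bounded $K'$.

Choose $s\in S$ and $t\notin S$ with $r(s,t)=f(S)$. With $S$ contracted, there are $f(S)$ edge-disjoint simple paths from $S$ to $t$. At most $K'$ edges of $\delta(S)$ are unused. Join the outer end of each of them to $t$ by a virtual edge, and do the same for $s$ on the other side. There are now $d(S)$ edge-disjoint $s$–$t$ paths, so $S$ is a minimum $s$–$t$ cut.

Consider any $T$, where by symmetry $t\notin T$. Since $d(S\cup T)\ge d(S)$, submodularity gives $d(T)\ge d(T\cap S)$.

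If $s\notin T$, the same argument on the other side gives $d(T)\ge d(T\setminus S)$. Every pair separated by $T$ is separated by $T\cap S$ or by $T\setminus S$.

If $s\in T$, then $d(T)\ge d(S)$. Also $d(T\cap S)\ge d(S)$, which gives $d(T)\ge d(T\cup S)$. Every pair separated by $T$ is separated by $S$, $T\cap S$ or $T\cup S$.

None of these sets crosses $S$, so $d(T)\ge f(T)$ in both cases. $\square$

**Lemma 4.** *There are constants $C\ge1$ and $\theta_0>0$, depending only on $k$ and $\varepsilon$, with the following property. Let $B,O\subseteq E$ be disjoint, with $w(e)\le\theta_0$ on $O$, and let $b_1,\dots,b_k\le2$. Suppose that some $H\subseteq O$ respects the degree bounds, that $\ell_j(H)\le b_j$ for all $j$, and that $B\cup H$ meets $r$. Then we can find in polynomial time a set $F\subseteq O$ such that*

1. *$\ell_j(F)\le(2+\varepsilon)b_j+2\varepsilon$ for all $j$;*
2. *$a(F,v)\le(2+\varepsilon)\beta_v+(6k+4)\alpha_v$ for all $v$;*
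3. *$B\cup F$ meets $r$ after the addition of at most $C$ virtual edges.*

*Proof.* Run iterative rounding on $O$ with $g=f-d_B$, budgets $b_j$ and $\tau=1/(2+\varepsilon)$. If no edges remain, we are done. Otherwise let $x$ and $\mathcal L$ be as in Theorem 4. The edges selected so far have $\ell_j$-length at most $(2+\varepsilon)(b_j-\ell_j(x))$.

At most $6k+4$ edges remain at any vertex, and a vertex receives at most 6 edges after it leaves $W$. So statement 2 holds whichever remaining edges we select. Each set of $\mathcal L$ is crossed by at most $K=3(6k+2)/\varepsilon$ remaining edges.

For each remaining edge $e$ and each of its endpoints, charge $w(e)x_e$ to the node that owns the endpoint. A node is charged at most $(6k+4)\theta_0$, and the total charge is at most $4k$.

Traverse the tree from the leaves upwards. Whenever the remaining subtree of a set $S\in\mathcal L$ has charge at least $\zeta/(6k+5)$, cut it off and put $S$ into a family $\mathcal S$. Then $|\mathcal S|\le q:=4k(6k+5)/\zeta$. If $\theta_0\le\zeta/(6k+5)^2$, every resulting part of the tree has charge at most $\zeta$. We call the set of vertices owned by one part a *cell*.

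Select all remaining edges that leave a member of $\mathcal S$. Their weight is at most $qK\theta_0$, which is at most $\varepsilon$ for small $\theta_0$. Every other remaining edge lies inside a cell.

For a cell with top node $S$, contract $V\setminus S$ and each maximal member of $\mathcal S$ properly contained in $S$. The restriction $x'$ of $x$ to the edges inside the cell satisfies the residual cut constraints of this contracted instance. So for any price $p$, Corollary 1 with $W=\emptyset$ gives an integral solution $X$ with $p\cdot\ell(X)\le2p\cdot\ell(x')$. Treat the cells in turn, with the prices of Lemma 2. This adds at most $2\ell_j(x)+\varepsilon$ to each length, which proves statement 1.

A cut that crosses no member of $\mathcal S$ is a cut of one of the contracted instances. To see this, orient each edge of the tree of cells away from a side that the cut does not split, and take a sink. All such cuts are therefore satisfied. Each $S\in\mathcal S$ was tight for $x$, so $f(S)\ge1$ and $d_{B\cup F}(S)\le f(S)+K$. Lemma 3 now gives statement 3. $\square$

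## 3 A $(2+\varepsilon)$ Multi-criteria Algorithm

We prove Theorems 1 and 2 together. For Theorem 2 let $r'=\min\{r,R\}$. For Theorem 1 let $r'=r$, and read $R$ as 0 in the constants below. In this order, define
$$\Delta=\frac{\varepsilon}{4C^2},\quad \Lambda=4k+R,\quad D=\Big\lceil\frac{32\Lambda}{\Delta}\Big\rceil,\quad \gamma=\frac{\varepsilon\Delta}{2k\,9^D},\quad \Gamma=\Big\lceil\frac{16k}{\gamma}\Big\rceil,\quad N=2\Big\lceil\frac{32k\,\Gamma^\Gamma}{\zeta}\Big\rceil,$$
$$\eta=\frac{\Delta}{16N},\quad Q=\Big\lceil\frac{5k}{\eta}\Big\rceil,\quad \mu=Q+(16N+1)(3Q+3),\quad \theta=\min\Big\{\theta_0,\frac{\eta}{\mu}\Big\}.$$

Fix a feasible solution $H^*$, so that $w(H^*)\le k$. To *guess* an object means to branch over polynomially many candidates. We analyse the branch on which all guesses are correct for $H^*$.

The algorithm keeps a set $B$ of *bought* edges and a disjoint set $O$ of *open* edges. We write $H=H^*\cap O$. The algorithm does not know $H$.

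**Invariant:** $B\cup H$ meets $r$.

---

**Algorithm 1.** Multi-budgeted SND

1. Guess the at most $k/\theta$ edges of $H^*$ of weight greater than $\theta$, and let $B$ consist of them. Let $O=\{e:w(e)\le\theta\}$.
2. **Repeat:**
   - (α) Guess multiples $b_j$ of $\varepsilon$ with $\ell_j(H)\le b_j\le\ell_j(H)+\varepsilon$. Compute $F$ by Lemma 4.
   - (β) Try to complete $B\cup F$ (Lemma 5). On success, **return** the result.
   - (γ) Otherwise forget $F$. Guess a region $P$, its slabs, and the edges of $H$ leaving each slab (Lemma 6).
   - (δ) Guess a price, and compute $A,X\subseteq O[P]$ (Lemma 7).
   - (ε) Add $A\cup X\cup(H\cap\delta(P))$ to $B$. Remove from $O$ all edges with an endpoint in $P$.

---

### 3.1 Completing the Solution

**Definition 2.** A *sweep* is a function $\varphi:V\to\mathbb R$ such that

- (S1) $\sum_{uv\in B\cup H}|\varphi(u)-\varphi(v)|\le\Lambda$;
- (S2) for $0\le z<z'\le\Delta$, the edges of $H$ with both ends in $\{v:z<\varphi(v)<z'\}$ have weight at least $z'-z-\Delta/N$.

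We use the primal-dual augmentation algorithm of [23], in the form given in [7]. Let $B'$ be an edge set that does not meet $r'$, and let $\mathcal F$ be the family of cuts on which its deficiency is largest. The algorithm runs in polynomial time and returns an inclusion-minimal set $A'\subseteq E\setminus B'$ that has an edge in every cut of $\mathcal F$. It also returns numbers $y_S\ge0$, supported on a laminar subfamily of $\mathcal F$, such that
$$w(A')\le2\sum_Sy_S,\qquad\sum_{S:\,e\in\delta(S)}y_S\le w(e)\quad(e\notin B').$$
Moreover, there is a laminar family of *witnesses* $S_e\in\mathcal F$, one for each $e\in A'$, with $A'\cap\delta(S_e)=\{e\}$.

**Lemma 5.** *Suppose that $w(B\cup F)+\varepsilon\le3k$. In polynomial time we can compute either a sweep, or a set of edges whose addition makes $B\cup F$ meet $r'$. This set has weight at most $\varepsilon$ and maximum degree at most $C(2C+1)$.*

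*Proof.* Start with $B'=B\cup F$. While $B'$ does not meet $r'$, run the augmentation algorithm, and add $A'$ to $B'$ provided that $\sum_Sy_S\le\varepsilon/(2C)$.

By Lemma 4, every deficiency is at most $C$. So there are at most $C$ additions, of total weight at most $\varepsilon$. Every deficient set contains an endpoint of a virtual edge, so at most $2C$ deficient sets can be pairwise disjoint.

Consider the witnesses of the edges of $A'$ at a vertex $v$. If two of them were nested and both contained $v$, or both avoided $v$, then one would be crossed by both edges. Hence at most one of them contains $v$, and the others are pairwise disjoint. So $A'$ has maximum degree at most $2C+1$. This proves the lemma if the loop runs to its end.

Otherwise $\sum_Sy_S>\varepsilon/(2C)$ at some point. The support of $y$ has at most $2C$ minimal members, so it contains a chain of value at least $\Delta$. Scale the values on this chain so that they sum to $\Delta$. Let $\pi(v)$ be the total value of the members of the chain that do not contain $v$. Then:

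- (a) $|\pi(u)-\pi(v)|\le w(uv)$ for every edge $uv\notin B'$;
- (b) for each level $z\in(0,\Delta]$, the set $S_z=\{v:\pi(v)<z\}$ belongs to the chain, and so is deficient for $B'$.

By the invariant, each $S_z$ is crossed by an edge of $H\setminus B'$. By (a), such an edge $e$ crosses an interval of levels of length at most $w(e)\le\theta$.

**Case 1: $r'=\min\{r,R\}$.** Take $\varphi=\pi$. By (b), $d_{B'}(S_z)<R$ for all $z$. So the sum in (S1) is at most $R\Delta+w(H)\le\Lambda$. The edges of $H\setminus B'$ that cross the levels in $(z+\theta,z'-\theta)$ prove (S2).

**Case 2: the instance is metric.** Here $w$ satisfies the triangle inequality. Call an edge $uv$ *stretched* if $\pi(v)-\pi(u)>w(uv)+8\eta$. By (a), stretched edges lie in $B'$.

**Claim 3.** There is no matching of $\mu$ stretched edges.

*Proof of Claim.* Suppose there is one. Since $w(B')\le3k$, at most $Q$ of its edges have weight greater than $\eta$. Among the others, there are $3Q+3$ edges whose lower ends have $\pi$-values in a common interval $[z_0,z_0+\eta)$ with $z_0\ge0$. Their upper ends have values greater than $z_0+8\eta$.

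By averaging, there is a level $z\in[z_0+4\eta,z_0+5\eta]$ such that $S=S_z$ is crossed by at most $k/\eta$ edges of $H\setminus B'$. Let $\rho=f(S)=r(s,t)$, where $S$ separates $s$ and $t$. By (b),
$$\rho>d_{B'}(S)\ge3Q+3.$$

Take $\rho$ edge-disjoint $s$–$t$ paths in $B'\cup H$, and call a path *short* if its weight is at most $\eta$. All but $4k/\eta$ of the paths are short. Since $d_{B'\cup H}(S)<\rho+k/\eta$, at most $Q$ edges of this cut lie on no short path. So three of our matching edges $u_iv_i$, with $u_i\in S$, lie on short paths.

Let $U$ be the set of vertices within distance $\eta$ of $s$. It contains these $u_i$ and $v_i$. It also contains the second vertices of the short paths, which are distinct because $G$ is simple. Hence $|U|\ge\rho-Q$.

For $u\in U\cap S$ we have $\pi(v_i)-\pi(u)>3\eta>w(uv_i)$. So (a) gives $uv_i\in B'$ for $i=1,2,3$. Likewise, every vertex of $U\setminus S$ is joined in $B'$ to $u_1,u_2,u_3$. Each edge is counted at most twice, so $d_{B'}(S)\ge\frac32(\rho-Q)>\rho$. This is a contradiction. $\square$

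Let $V_0$ be the vertex set of a maximal matching of stretched edges. The levels within $\theta$ of $\pi(V_0)$ have measure at most $4\mu\theta\le4\eta$. Every other level is crossed by an edge of $H\setminus B'$ that avoids $V_0$. In particular, $V_0\ne V$. Define
$$\varphi(v)=\min_{u\notin V_0}\big(\pi(u)+w(uv)\big),\qquad\text{where }w(vv)=0.$$

Then $|\varphi(u)-\varphi(v)|\le w(uv)$ for all $u,v$, so (S1) follows from $w(B\cup H)\le4k$. No stretched edge avoids $V_0$, so $\pi-8\eta\le\varphi\le\pi$ outside $V_0$.

For (S2), take the levels in $(z+8\eta+\theta,\,z'-\theta)$ that are not within $\theta$ of $\pi(V_0)$. They have measure at least $z'-z-16\eta$, and $16\eta=\Delta/N$. The edges of $H\setminus B'$ that cross them have both ends in $\{z<\varphi<z'\}$. $\square$

### 3.2 Choosing a Region

We now find a set with a small boundary and with some weight of $H$ inside, but with no concentration of weight in any one slab.

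**Lemma 6.** *Let $\varphi$ be a sweep. There are levels $z_1<\dots<z_N$ and integers $i\ge1$ and $m\ge4$ with $i+m\le N$ such that the slabs $V_h=\{v:z_h\le\varphi(v)<z_{h+1}\}$, for $i\le h<i+m$, and their union $P$ satisfy:*

- *(R1) $d_{B\cup H}(P)\le D$ and $d_{B\cup H}(V_h)\le\Lambda N/\Delta$;*
- *(R2) $\Delta m/(2N)\le w(H[P])\le\zeta$;*
- *(R3) $w(H[V_h])\le\gamma m/N$.*

*Proof.* Choose $z_h\in((h-1)\Delta/N,\,h\Delta/N)$ to minimize $n_h=d_{B\cup H}(\{\varphi<z_h\})$. By (S1), $\sum_hn_h\le\Lambda N/\Delta$. This gives the second part of (R1). For $h<N$, let $\omega_h$ be the weight of the edges of $H$ whose lower end lies in $V_h$. Then $\sum_h\omega_h\le k$.

For $m\in\{4\Gamma,4\Gamma^2,\dots,4\Gamma^\Gamma\}$, the intervals $(\gamma m/N,\,16km/N]$ are disjoint. So we can fix $m$ such that the $\omega_h$ lying in its interval sum to at most $k/\Gamma\le\gamma/16$. Call these indices $h$ *critical*. There are at most $N/(16m)$ of them.

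Each of the following conditions holds for at most $N/16$ indices $i\le N/2$:

- $n_i>16\Lambda/\Delta$;
- $n_{i+m}>16\Lambda/\Delta$;
- $\omega_i+\dots+\omega_{i+m-1}>16km/N$;
- one of $i,\dots,i+m-1$ is critical.

Pick an $i$ for which none holds. Then (R1) and (R3) follow, and $w(H[P])\le16km/N\le\zeta$. By (S2), $w(H[P])\ge(m-2)\Delta/N\ge\Delta m/(2N)$. $\square$

Only $|V|+1$ sets have the form $\{\varphi<z\}$. By (R1), step (γ) therefore has polynomially many candidates.

### 3.3 Solving a Region

We want to replace $H[P]$ without knowing the rest of $H$. The main difficulty comes from the pairs with exactly one endpoint in $P$. There may be many of them, so we cannot guess for each one how it leaves $P$.

**Lemma 7.** *Let $P$ be as in Lemma 6 and let $p$ be a price. With a constant number of guesses we can compute sets $A,X\subseteq O[P]$ such that*

1. *$B\cup(H\setminus H[P])\cup A\cup X$ meets $r$;*
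2. *$w(A)\le(\varepsilon/k)\,w(H[P])$, and $A$ has maximum degree at most $2\cdot9^D\Lambda N/\Delta$;*
3. *$p\cdot\ell(X)\le2p\cdot\ell(H[P])$, and $a(X,v)\le2\beta_v+6\alpha_v$ for all $v$.*

*Proof.* **Step 1: Labelling the pairs.** Call a pair $(s,t)$ *mixed* if $s\in P$, $t\notin P$ and $r(s,t)\ge1$. For each mixed pair, fix an integral flow of value $r(s,t)$ in $B\cup H$ with unit capacities.

The *pattern* of a flow on a cut records, for every edge of $B\cup H$ in the cut, whether the flow uses it outwards, inwards or not at all. The pattern on a cut separating source from sink determines the value of the flow. Suppose that two flows have their sources inside a set, their sinks outside it, and the same pattern on its cut. Then the inner part of one and the outer part of the other combine to a flow.

At most $3^D$ patterns $\sigma$ occur on $\delta(P)$. For each of them, let $t_\sigma$ be the sink of one mixed pair with that pattern. Write $u\sim_\rho v$ if $u=v$ or there are $\rho$ edge-disjoint $u$–$v$ paths. This is an equivalence relation. By combining flows, a mixed pair with requirement $\rho$ and pattern $\sigma$ satisfies
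$$t\sim_\rho s\sim_\rho t_\sigma\quad\text{in }B\cup H.\tag{3}$$

A mixed pair with $s\in V_h$ also has a pattern $\psi$ on $\delta(V_h)$. For each slab, guess the list of all pairs $(\psi,\sigma)$ that occur. By (R1), the number of possible lists is constant.

For each mixed pair $(s,t)$ with $s\in V_h$, the algorithm looks for an entry $(\psi,\hat\sigma)$ of value $r(s,t)$ in the list of $V_h$. It requires that $\psi$ can be extended to a flow with source $s$ using edges of $(B\cup O)[V_h]$, with open edges of total weight at most $\gamma m/N$. This is a minimum cost flow problem. By (R3) the true entry of the pair qualifies, so some entry is found.

We call $\hat\sigma$ the *label* of the pair. Let $A_{st}$ be the set of open edges inside $V_h$ used by the flow. After cycles are cancelled, this flow consists of at most $\Lambda N/\Delta$ paths.

The label $\hat\sigma$ may differ from the true pattern $\sigma$. However, the chosen entry came from some mixed pair $(s',t')$. Combining our flow with the outer part of the flow of $(s',t')$, and using (3), we get
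$$t_\sigma\sim_\rho s\sim_\rho t'\sim_\rho t_{\hat\sigma}\quad\text{in }B\cup H\cup A_{st},\qquad\text{where }\rho=r(s,t).$$
So the single set $A_{st}$ corrects *every* pair that has pattern $\sigma$ and label $\hat\sigma$.

For each combination $(\sigma,\hat\sigma)$ that occurs, guess one such pair, and let $A$ be the union of the corresponding sets $A_{st}$. Then $w(A)\le9^D\gamma m/N=(\varepsilon/k)\,\Delta m/(2N)$. With (R2), this proves statement 2.

Define new requirements $\hat r$ by replacing each mixed pair $(s,t)$ with the pairs $(s,t_{\hat\sigma})$ and $(t,t_{\hat\sigma})$, both with requirement $r(s,t)$. If a pair receives several requirements, keep the largest. We have shown that $B\cup H\cup A$ meets $\hat r$. By transitivity, every graph that meets $\hat r$ also meets $r$.

**Step 2: Eliminating the outside.** Let $\hat f$ be the cut function of $\hat r$, and let $J=B\cup(H\setminus H[P])\cup A$. For $T\subseteq P$ define
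$$g(T)=\max_{U\subseteq V\setminus P}\big(\hat f(T\cup U)-d_J(T\cup U)\big).$$
For $X\subseteq O[P]\setminus A$, the graph $J\cup X$ meets $\hat r$ exactly when $d_X\ge g$. This holds for $X=H[P]\setminus A$, and in particular $g(\emptyset)=0$. The function $g$ is symmetric. It is also weakly supermodular, as one sees by applying the inequality for $\hat f-d_J$ to two maximizers.

It remains to compute with $g$. Let $P_0$ be the set of inner endpoints of the edges of $J\cap\delta(P)$, so that $|P_0|\le D$. With $Y=T\cap P_0$ we can write
$$d_J(T\cup U)=d_{J[P]}(T)+\mathrm{out}(Y,U),$$
where $J[P]$ is known. Let $\hat f_0(U)$ be the largest requirement of a pair outside $P$ that is separated by $U$, or 0 if there is none. Define the tables
$$m_0(Y)=\min_U\mathrm{out}(Y,U),\qquad m_\sigma(Y)=\min_{U\not\ni t_\sigma}\mathrm{out}(Y,U),\qquad n(Y)=\max_U\big(\hat f_0(U)-\mathrm{out}(Y,U)\big).$$
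They all vanish at $Y=\emptyset$, and changing $Y$ changes $\mathrm{out}(Y,U)$ by at most $D$. So they consist of a constant number of integers in $[-D,D]$, and we guess them.

Now $g(T)+d_{J[P]}(T)$ is the maximum of the following quantities:

- $n(Y)$;
- $r(s,t)-m_0(Y)$, for each pair inside $P$ that is separated by $T$;
- $r(s,t)-m_{\hat\sigma}(Y)$, for each mixed pair with label $\hat\sigma$ and $s\in T$;
- $r(s,t)-m_{\hat\sigma}(P_0\setminus Y)$, for each mixed pair with label $\hat\sigma$ and $s\notin T$.

For a fixed $Y$ and a fixed quantity in this list, a violated constraint can be found by a minimum cut computation. So Corollary 1 applies on the vertex set $P$ and the edge set $O[P]\setminus A$, with costs $p\cdot\ell$ and the feasible point $H[P]\setminus A$. It returns a set $X$ that satisfies statements 1 and 3. $\square$

### 3.4 Analysis

*Proof of Theorems 1 and 2.* The invariant holds after step 1, and Lemma 7 preserves it.

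*Budgets.* The edges of $H^*$ fall into disjoint groups: those bought as guesses in steps 1 and (ε), the sets $H[P]$ of the completed rounds, and the current $H$. By (R2), Lemma 2 applies with $u_i=\ell(H[P])$ and $v_i=\ell(X)$. The correct guess in step (δ) is the price prescribed by that lemma.

The sets $X$ then have total $\ell_j$-length at most $2\sum_P\ell_j(H[P])+\varepsilon$. The sets $A$ have total weight at most $\varepsilon$. By Lemma 4, $\ell_j(F)\le(2+\varepsilon)\ell_j(H)+5\varepsilon$. Hence, in every round,
$$\ell_j(B\cup F)\le(2+\varepsilon)\,\ell_j(H^*)+7\varepsilon\le2+8\varepsilon.$$
This verifies the hypothesis of Lemma 5. After the completion, every length is at most $2+9\varepsilon$.

*Termination.* By (R2), each unsuccessful round decreases $w(H)$ by at least $2\Delta/N$. So there are at most $kN/(2\Delta)$ such rounds.

*Degrees.* Once a vertex has been in a region, it has no open edges. So it is incident with edges of at most one of the sets $X$ and the final $F$. That set puts a load of at most $(2+\varepsilon)\beta_v+(6k+4)\alpha_v$ on it. The guessed edges, the sets $A$ and the completion add a constant number of edges at each vertex.

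*Connectivity.* The output meets $r'$ by Lemma 5. By Lemma 4 it falls short of $r$ by at most $C$.

*Running time.* The correct branch makes a constant number of guesses and takes polynomial time. We explore all branches, and abandon any branch on which a subroutine fails or these bounds are exceeded. We return an output that satisfies the claimed guarantees, which can be checked in polynomial time.

Replacing $\varepsilon$ by $\varepsilon/9$ completes the proof. $\square$

## 4 An Unbounded Number of Budgets

*Proof of Theorem 3.* Fix an integer $c\ge2$. We prove a gap of $c/2$, which suffices.

A Label Cover instance is a simple bipartite graph with a map $[q]\to[q]$ on each edge. A labelling of the vertices satisfies an edge if the map sends the label of its left end to the label of its right end. For some constant $q$, it is $\mathbf{NP}$-hard to distinguish satisfiable instances from those in which every labelling satisfies less than a $1/c$ fraction of the edges [1, 19].

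A *conflict* consists of $c$ left vertices $u_1,\dots,u_c$ with a common neighbour, and labels $a_1,\dots,a_c$ that are mapped to distinct labels of this neighbour. A satisfying labelling agrees with a conflict in at most one position. In the negative case, every labelling of the left side agrees with some conflict in all positions. Otherwise, giving each right vertex its most frequent image would satisfy at least a $1/(c-1)$ fraction of the edges.

*The gadget.* Let $M=cq$. Fix a graph $G_0$ on $n_0+1\ge2$ vertices, of girth at least $2M$, that is the union of $q$ edge-disjoint spanning trees $T_1,\dots,T_q$. Such a graph exists: there are graphs of large girth and large average degree, they have $2q$-edge-connected subgraphs, and these contain $q$ edge-disjoint spanning trees (see [5]).

Let $m=\lceil n_0/q\rceil$. For $A\subseteq T_a$ with $|A|\le m$, let $\mathrm{dist}_A$ be the shortest path metric of $G_0$ with length $M$ on $A$ and length 1 elsewhere. Then $\mathrm{dist}_A(T_a)\le n_0+Mm$, and $\mathrm{dist}_A(T_b)\le n_0$ for $b\ne a$.

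**Claim 4.** For every spanning tree $T$ of the complete graph on $V(G_0)$, there are $a$ and $A\subseteq T_a$ with $|A|\le m$ and $\mathrm{dist}_A(T)\ge Mm$.

*Proof of Claim.* For $xy\in T$, the girth allows at most one $x$–$y$ path in $G_0$ with fewer than $M$ edges. Let $xy$ pick an edge of this path, or any edge of $G_0$ if there is no such path. Some $m$ edges of $T$ pick from the same tree $T_a$. Let $A$ be the set of their picks. Each of these $m$ edges has length at least $M$ under $\mathrm{dist}_A$. $\square$

*The instance.* Take a copy $G_u$ of $G_0$ for each left vertex $u$, and let all copies share one vertex $o$. For a vertex $x$, put $x^u=x$ if $x$ lies in $G_u$, and $x^u=o$ otherwise. For each conflict and each choice of sets $A_i\subseteq T_{a_i}$ with $|A_i|\le m$, introduce the length function
$$\ell(xy)=\sum_{i=1}^c\mathrm{dist}_{A_i}(x^{u_i},y^{u_i})$$
on the complete graph, with budget $2Mm$. These functions satisfy the triangle inequality, and there are polynomially many of them.

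Given a satisfying labelling, take in each $G_u$ the tree named by the label of $u$. The union is a spanning tree, and each of its lengths is at most $cn_0+Mm\le2Mm$.

In the negative case, consider any connected spanning subgraph. Its image under $x\mapsto x^u$ contains a spanning tree on $V(G_u)$. Claim 4 assigns a label and a set $A$ to each $u$. This labelling agrees with some conflict in all positions, and the corresponding length of the subgraph is at least $cMm$. $\square$

## 5 Conclusions

For metric instances, and for arbitrary instances with bounded requirements, any fixed number of budgets costs only an arbitrarily small loss over Jain's factor. A factor below 2 would improve on his algorithm for the same instances without budgets.

Three limitations remain.

1. For non-metric instances with unbounded requirements, we do not obtain exact connectivity: pairs with large requirements may lose a constant number of paths. The cuts produced by the dual can then contain many bought edges, and the tables of Lemma 7 become too large to guess.
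2. The constant $C'$ depends on $k$, $\varepsilon$ and $R$. Our degree guarantee is thus strong only when single loads are small compared with $\beta_v$, and it does not subsume the single-cost bounds of [6, 20].
3. The exponent of the running time grows very quickly with $k$, $R$ and $1/\varepsilon$.
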